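# A short proof of the Pham–Nguyen theorem on second-order radial-asymptotic proto-differentiability of Borwein perturbation maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Pham and Nguyen computes the second-order radial-asymptotic proto-derivative of the Borwein efficient frontier map under six conditions, one of which is that the sets of feasible values are totally ordered. We give a short, self-contained proof under the same conditions. It uses one first-order estimate and the fact that least elements pass to the limit. We also show that, with the definitions read literally, the conditions can hold only for a trivial parameter space. Our argument still applies when the quantifier responsible for this is amended. The conclusion then holds if and only if the objective is affine on an initial segment of the reference ray.

**Mathematics Subject Classification.** 49J53, 90C29, 90C31.

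**Keywords.** Parametric vector optimization, Borwein efficiency, radial-asymptotic derivative, proto-differentiability, least element.

## 1. Introduction

Sensitivity analysis in vector optimization asks how the efficient values of a problem respond to a change of parameter. It can be carried out in dual spaces by means of coderivatives [6], or in primal spaces by means of limits of difference quotients [1]. On the primal side, Tanino [11] compared the contingent derivative of the frontier map with the minimal points of the derivative of the feasible map. In [10], Shi continued this study with the TP-derivative.

Proto-differentiability, due to Rockafellar [9], requires the graphs of the difference quotients to converge. It was studied for efficient frontier maps by Huy and Lee [3] at first order, and by Tung [13] at second order. In [5], Luc, Soleimani-damaneh and Zamani obtained semi-differentiability of the frontier map at uniformly efficient values. More recently, Bao and Cao [2] derived second-order Dini formulas for frontier and solution maps. The second-order radial-asymptotic derivative comes from [12]. Pham and Nguyen [8] applied it to Borwein efficiency, and their main result, [8, Theorem 3.6], is the subject of this note.

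The only earlier proof of that theorem known to us is the one in [8]. Together with the chain rule on which it rests, it treats four inclusions separately and uses three second-order Taylor expansions. Borwein minimality is handled by two arguments by contradiction, one of them with doubly indexed sequences.

Our proof rests on the observation that, under the hypotheses, the efficient value is the *least* feasible value. Every cluster point of its difference quotients is then the least element of the derivative of the feasible map. A set has at most one least element, so the quotients converge. This gives the existence of the derivative and its formula at once, and no second derivative of the objective is needed.

Several ingredients are borrowed. The use of difference quotient maps follows [9]. Combining domination with a Lipschitz estimate goes back to [11] and is also done in [8], where the frontier map is shown to be single-valued. Linearizing about a moving point is standard; see, for example, [2, (3.6)]. Least elements of derivative sets also underlie the contingent epiderivative of Jahn and Rauh [4].

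The statement itself needs some care. As printed in [8], the adjacent derivative quantifies over so many sequences that the hypotheses force the parameter space to be $\{0\}$. We therefore give the main argument in a form that does not depend on this degeneracy (Proposition 3.1). It yields the theorem exactly as printed (Theorem 3.2). With the quantifier amended, it yields the theorem in every case in which the conclusion is true (Theorem 3.5), and Example 3.6 shows that there are cases in which it is false.

Section 2 contains the definitions. Section 3 contains the proof, followed by the amended statement and two examples.

## 2. Preliminaries

Let $P$, $X$, $Y$ be Euclidean spaces, and let $B_Y$ be the closed unit ball of $Y$. The order on $Y$ is given by a pointed closed convex cone $K$.

**Definition 2.1** (see [8]). For $\Omega\subseteq Y$, the set of *Borwein minimal points* of $\Omega$ is
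$$\operatorname{BoMin}_K\Omega:=\{y\in\Omega\mid \operatorname{cl}\operatorname{cone}(\Omega-y)\cap(-K)=\{0\}\}.$$

We call $b$ a *least element* of $\Omega$ if $b\in\Omega\subseteq b+K$.

**Lemma 2.2.** *If $b$ is a least element of $\Omega$, then $\operatorname{BoMin}_K\Omega=\{b\}$.*

*Proof.* The set $\operatorname{cl}\operatorname{cone}(\Omega-b)$ lies in $K$, so it meets $-K$ only at $0$. For any other $y\in\Omega$, the nonzero vector $b-y$ lies in $(\Omega-y)\cap(-K)$. $\square$

A *scale* is a sequence $\sigma=(t_n,s_n)$ with $t_n\to0^+$ and $s_n>0$. In the notation of [8], $s_n=\frac12t_nr_n$, where the numbers $r_n>0$ are arbitrary. Given $\sigma$ and $p\in P$, a sequence $(p_n)$ is *admissible* if $p_n\to p$ and $s_np_n\to0$.

Let $G:P\rightrightarrows Y$, $\bar y\in G(\bar p)$ and $(\bar u,\bar v)\in P\times Y$. For a scale $\sigma$, put
$$G_n(q):=\frac{G(\bar p+t_n\bar u+s_nq)-\bar y-t_n\bar v}{s_n},$$
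$$G_\sigma(p):=\{y\in Y\mid \text{there are an admissible }(p_n)\text{ and }y_n\in G_n(p_n)\text{ with }y_n\to y\}.$$
Each $G_n$ has nonempty graph, so it does not matter whether $y_n\in G_n(p_n)$ is required for all $n$ or only for large $n$. Relations between sequences are understood for large $n$ from now on.

**Definition 2.3** (see [8, Definitions 2.6, 2.10, 2.13 and 2.15]).

(a) The *second-order radial-asymptotic derivative* and *adjacent derivative* of $G$ at $(\bar p,\bar y)$ in the direction $(\bar u,\bar v)$ are
$$D_S^2G(p):=\bigcup_\sigma G_\sigma(p),\qquad D_S^{2(b)}G(p):=\bigcap_\sigma G_\sigma(p),$$
where $\sigma$ runs over all scales.

(b) $G$ is *second-order radial-asymptotic proto-differentiable* if these two sets agree for every $p$, that is, if $G_\sigma(p)$ does not depend on $\sigma$. The common value is written $G^{2(S)}(p)$.

(c) $G$ is *second-order radial-asymptotic directionally compact* in the direction $p$ if, for every scale and every admissible $(p_n)$, each sequence $y_n\in G_n(p_n)$ has a convergent subsequence.

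(d) $G$ is *locally Lipschitz* at $\bar p$ if there is $M>0$ such that $G(q')\subseteq G(q)+M\|q'-q\|B_Y$ for all $q,q'$ near $\bar p$.

We omit the words "second-order radial-asymptotic" below. A subsequence of a scale is a scale, so (c) says exactly that all the sequences $(y_n)$ in question are bounded.

## 3. Second-order radial-asymptotic proto-differentiability of the Borwein efficient frontier map

Let $f:P\times X\to Y$ be an objective and $C:P\rightrightarrows X$ a constraint map. The feasible map, the Borwein efficient frontier map (or perturbation map) and the Borwein efficient solution map are
$$F(p):=f(p,C(p)),\qquad \mathcal B(p):=\operatorname{BoMin}_KF(p),\qquad \mathcal H(p):=\{x\in C(p)\mid f(p,x)\in\mathcal B(p)\}.$$

Fix $\bar p\in P$, $\bar x\in\mathcal H(\bar p)$, $\bar y=f(\bar p,\bar x)$ and $(\bar u,\bar w,\bar v)\in P\times X\times Y$. Quotients and derivatives of $C$ and $\mathcal H$ are taken at $(\bar p,\bar x)$ in the direction $(\bar u,\bar w)$. Those of $F$ and $\mathcal B$ are taken at $(\bar p,\bar y)$ in the direction $(\bar u,\bar v)$. Write
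$$\bar z:=(\bar p,\bar x),\qquad d:=(\bar u,\bar w),\qquad \rho(t):=f(\bar z+td)-\bar y-t\bar v.$$

The hypotheses of [8, Theorem 3.6] are as follows.

- (i) $C$ is proto-differentiable.
- (ii) $C$ is directionally compact in every direction $p\in P$.
- (iii) $f$ is twice continuously Fréchet differentiable at $\bar z$, and $\bar v=\nabla f(\bar z)d$.
- (iv) $F$ is locally Lipschitz at $\bar p$.
- (v) $F(q)\subseteq\mathcal B(q)+K$ for all $q$ near $\bar p$.
- (vi) $y-y'\in K\cup(-K)$ for all $q\in P$ and all distinct $y,y'\in F(q)$.

**Proposition 3.1.** *Assume (ii)–(vi). Let $p\in P$ and $\Gamma\subseteq X$, and let $\Sigma$ be a family of scales, closed under taking subsequences, such that*
$$C_\sigma(p)=\Gamma\quad\text{and}\quad \rho(t_n)/s_n\to0\qquad\text{for every }\sigma\in\Sigma. \tag{3.1}$$
*Put $A:=\{\nabla f(\bar z)(p,x)\mid x\in\Gamma\}$. Then, for every $\sigma\in\Sigma$,*
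$$F_\sigma(p)=A\qquad\text{and}\qquad\mathcal B_\sigma(p)=\operatorname{BoMin}_KA.$$

*Proof.* Fix $\sigma\in\Sigma$.

*Step 1: linearization.* Let $(p_n)$ be admissible and $x_n\in C_n(p_n)$. By (ii), $(x_n)$ is bounded. Its cluster points lie in $\Gamma$, because $\Sigma$ is closed under subsequences.

Moreover, $s_nx_n\to0$. To see this, put $s_n':=t_n+\|s_np_n\|^{1/2}\to0$. The sequence $(s_np_n/s_n')$ is admissible for the scale $(t_n,s_n')$ and the direction $0$, so $(s_nx_n/s_n')$ is bounded by (ii).

The segment from $\bar z+t_nd$ to $\bar z+t_nd+s_n(p_n,x_n)$ therefore shrinks to $\bar z$, where $\nabla f$ is continuous. The mean value inequality on this segment and (3.1) give
$$y_n:=\frac{f\big(\bar z+t_nd+s_n(p_n,x_n)\big)-\bar y-t_n\bar v}{s_n}=\nabla f(\bar z)(p,x_n)+o(1). \tag{3.2}$$
By the definition of $F$, the sequences $(y_n)$ obtained in this way are exactly those with $y_n\in F_n(p_n)$. Hence
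$$\text{every sequence }y_n\in F_n(p_n)\text{ is bounded and has all its cluster points in }A. \tag{3.3}$$
Every $x\in\Gamma=C_\sigma(p)$ is the limit of some sequence $(x_n)$ as above. Thus (3.2) and (3.3) give $F_\sigma(p)=A$.

*Step 2: least elements.* If $A=\emptyset$, then $\mathcal B_\sigma(p)\subseteq F_\sigma(p)=\emptyset$ and we are done. Suppose that $A\neq\emptyset$, so that admissible sequences exist.

For $q$ near $\bar p$, the set $F(q)$ is nonempty by (iv), and so $\mathcal B(q)$ is nonempty by (v). A point of $\mathcal B(q)$ is comparable with every point of $F(q)$ by (vi), and no other point of $F(q)$ lies below it. It is therefore a least element of $F(q)$.

Take any admissible $(p_n)$ and any $b_n\in\mathcal B_n(p_n)$. Given $a\in A=F_\sigma(p)$, choose an admissible $(p_n')$ and $a_n\in F_n(p_n')$ with $a_n\to a$. By (iv),
$$a_n\in F_n(p_n)+M\|p_n'-p_n\|B_Y\subseteq b_n+K+M\|p_n'-p_n\|B_Y .$$
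Since $K$ is closed, every cluster point $b$ of $(b_n)$ satisfies $A\subseteq b+K$. Also $b\in A$ by (3.3), so Lemma 2.2 gives $\operatorname{BoMin}_KA=\{b\}$. The bounded sequence $(b_n)$ thus has exactly one cluster point, and it converges to the unique element of $\operatorname{BoMin}_KA$. As $(p_n)$ and $(b_n)$ were arbitrary, $\mathcal B_\sigma(p)=\operatorname{BoMin}_KA$. $\square$

**Theorem 3.2** ([8, Theorem 3.6]). *Assume (i)–(vi). Then $F$ and $\mathcal B$ are proto-differentiable at $(\bar p,\bar y)$ in the direction $(\bar u,\bar v)$, and for every $p\in P$,*
$$\mathcal B^{2(S)}(p)=\operatorname{BoMin}_KF^{2(S)}(p)=\operatorname{BoMin}_K\{\nabla f(\bar p,\bar x)(p,x)\mid x\in D_S^2C(p)\}. \tag{3.4}$$

*Proof.* Apply Proposition 3.1 to the family of all scales, with $\Gamma=D_S^2C(p)$. The first condition in (3.1) is (i). For the second, it suffices to show that $d=0$, since then $\rho\equiv0$.

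For $s_n=t_n$ we have $-\bar w\in C_n(-\bar u)$. By (i), $C_\sigma(-\bar u)$ is therefore nonempty for every scale. For $s_n=1$, admissible sequences tend to $0$, so $\bar u=0$. For $s_n=t_n^2$ we now have $-\bar w/t_n\in C_n(0)$, so $\bar w=0$ by (ii). $\square$

This completes the proof of the theorem as printed. The rest of the section concerns its scope.

**Remark 3.3.** The scale $s_n=1$ shows that $D_S^{2(b)}G(p)=\emptyset$ for every $G$ and every $p\ne0$. On the other hand, (ii) and (iv) give $D_S^2C(p)\neq\emptyset$ for every $p$: take $s_n=t_n$ and a cluster point of a sequence $x_n\in C_n(p)$. So, with the definitions of [8] read literally, (i), (ii) and (iv) force $P=\{0\}$. The examples in [8] show that this was not intended. Proposition 3.1 makes no use of it.

The natural repair is to discard the scales that have no admissible sequence. Those that remain form the family
$$\Sigma_p:=\{\sigma\mid s_np\to0\}.$$
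This family is closed under subsequences, and restricting to it does not change $D_S^2G(p)$.

**Definition 3.4.** A map $G$ is *proto-differentiable in the amended sense* if, for every $p\in P$, the set $G_\sigma(p)$ is the same for all $\sigma\in\Sigma_p$. The common value is again written $G^{2(S)}(p)$.

**Theorem 3.5.** *Assume (ii)–(vi), and let $C$ be proto-differentiable in the amended sense. Then $\mathcal B$ is proto-differentiable in the amended sense if and only if*
$$f(\bar p+t\bar u,\bar x+t\bar w)=\bar y+t\bar v\qquad\text{for all sufficiently small }t>0. \tag{3.5}$$
*In that case $F$ is also proto-differentiable in the amended sense, and (3.4) holds for every $p\in P$.*

*Proof.* If (3.5) holds, apply Proposition 3.1 with $\Sigma=\Sigma_p$ and $\Gamma=D_S^2C(p)$.

If (3.5) fails, choose $t_n\to0^+$ with $\rho(t_n)\ne0$. We claim that $C(\bar p+t_n\bar u)=\{\bar x+t_n\bar w\}$ for large $n$. The set is nonempty by (iv). If it contained $\bar x+t_n\bar w+\xi_n$ with $\xi_n\neq0$ along a subsequence, the choice $s_n=\|\xi_n\|/n$, $p_n=0$ would contradict (ii). This proves the claim. Hence, for any choice of $(s_n)$,
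$$\mathcal B_n(0)=F_n(0)=\{\rho(t_n)/s_n\}.$$

For $s_n=t_n$ this gives $0\in\mathcal B_\sigma(0)$, because $\rho(t)=o(t)$. For $s_n=\|\rho(t_n)\|/n$ and any admissible $p_n\to0$, condition (iv) shows that every point of $F_n(p_n)$ has norm at least $n-M\|p_n\|$. For this scale, therefore, $\mathcal B_\sigma(0)=\emptyset$. Both scales belong to $\Sigma_0$, so $\mathcal B$ is not proto-differentiable in the amended sense. $\square$

Condition (3.5) is automatic when $d=0$ or when $f$ is affine, as it is in all the examples of [8, Section 3]. It does not follow from the other assumptions of Theorem 3.5.

**Example 3.6.** Let $P=X=Y=\mathbb R$, $K=\mathbb R_+$, $C(p)=\{p\}$ and $f(p,x)=x^2$. Take $\bar p=\bar x=0$, $\bar u=\bar w=1$ and $\bar v=0$. Then $C_n(q)=\{q\}$ for every scale, and $F(p)=\mathcal B(p)=\{p^2\}$. So (ii)–(vi) hold, and $C$ is proto-differentiable in the amended sense. However, for $\lambda>0$ and $s_n=t_n^2/\lambda$,
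$$\mathcal B_\sigma(p)=\Big\{\lim_{n\to\infty}\frac{(t_n+s_np)^2}{s_n}\Big\}=\{\lambda\},$$
which depends on the scale. Here $\lambda$ is the limit of the Hessian term with coefficient $t_n/r_n$, which is discarded in [8] after equations (3.9), (3.12) and (3.22) of that paper.

In the next example Theorem 3.5 applies with a nonzero direction, a nonlinear objective and a multivalued constraint map.

**Example 3.7.** Let $P=X=Y=\mathbb R^2$, $K=\mathbb R_+^2$ and
$$C(p)=\{p_1\}\times[-|p_2|,|p_2|],\qquad f(p,x)=(x_1+x_2,\,e^{x_2}).$$
Take $\bar p=\bar x=0$ and $\bar u=\bar w=\bar v=(1,0)$. Then $C_n=C$ for every scale, so $C$ satisfies (ii) and is proto-differentiable in the amended sense. The sets
$$F(p)=\{(p_1+\xi,e^\xi)\mid|\xi|\le|p_2|\}$$
are totally ordered, have least elements, and depend on $p$ in a locally Lipschitz way. Conditions (iii) and (3.5) are immediate. Theorem 3.5 gives
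$$\mathcal B^{2(S)}(p)=\operatorname{BoMin}_K\{(p_1+\xi,\xi)\mid|\xi|\le|p_2|\}=\{(p_1-|p_2|,\,-|p_2|)\}.$$

**Remark 3.8.**

(a) One may also restrict the scales throughout to those with $t_n/r_n\to0$, as is done for Penot's asymptotic second-order tangent cone [7]. This means $t_n^2/s_n\to0$. Since (iii) gives $\rho(t)=O(t^2)$, the second condition in (3.1) is then automatic. Proposition 3.1 thus proves this version of the theorem as well, without (3.5). The auxiliary scale $(t_n,s_n')$ in Step 1 obeys the same restriction.

(b) The proof of Proposition 3.1 uses the smoothness of $f$ only through the existence of $\nabla f$ near $\bar z$ and its continuity at $\bar z$. It uses (v) and (vi) only to ensure that $F(q)$ has a least element for $q$ near $\bar p$.

(c) Suppose in Proposition 3.1 that $\nabla_xf(\bar z)$ is injective, as it is under the strict monotonicity assumed in [8, Proposition 3.3]. By (3.2), $x_n\to x$ if and only if $y_n\to\nabla f(\bar z)(p,x)$. Also, $x_n\in\mathcal H_n(p_n)$ if and only if $y_n\in\mathcal B_n(p_n)$. Hence, for every $\sigma\in\Sigma$,
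$$\mathcal H_\sigma(p)=\{x\in\Gamma\mid\nabla f(\bar z)(p,x)\in\operatorname{BoMin}_KA\}.$$
Under this additional assumption, the solution map is therefore proto-differentiable in the setting of Theorem 3.2. It is proto-differentiable in the amended sense in the setting of Theorem 3.5, provided (3.5) holds.

## References

[1] J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*. Birkhäuser, Boston (1990).

[2] N.X.D. Bao and T.H. Cao, Second-order sensitivity of efficient solution maps in parametric vector optimization with set constraints. Preprint arXiv:2606.28965 (2026).

[3] N.Q. Huy and G.M. Lee, On sensitivity analysis in vector optimization. *Taiwan. J. Math.* **11** (2007) 945–958.

[4] J. Jahn and R. Rauh, Contingent epiderivatives and set-valued optimization. *Math. Methods Oper. Res.* **46** (1997) 193–211.

[5] D.T. Luc, M. Soleimani-damaneh and M. Zamani, Semi-differentiability of the marginal mapping in vector optimization. *SIAM J. Optim.* **28** (2018) 1255–1281.

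[6] B.S. Mordukhovich, *Variational Analysis and Generalized Differentiation. I: Basic Theory*. Springer, Berlin (2006).

[7] J.-P. Penot, Second-order conditions for optimization problems with constraints. *SIAM J. Control Optim.* **37** (1998) 303–318.

[8] T.-H. Pham and T.-S. Nguyen, On second-order radial-asymptotic proto-differentiability of the Borwein perturbation maps. *RAIRO-Oper. Res.* **56** (2022) 1373–1395.

[9] R.T. Rockafellar, Proto-differentiability of set-valued mappings and its applications in optimization. *Ann. Inst. H. Poincaré Anal. Non Linéaire* **6** (1989) 449–482.

[10] D.S. Shi, Contingent derivative of the perturbation map in multiobjective optimization. *J. Optim. Theory Appl.* **70** (1991) 385–396.

[11] T. Tanino, Sensitivity analysis in multiobjective optimization. *J. Optim. Theory Appl.* **56** (1988) 479–499.

[12] L.T. Tung, Second-order radial-asymptotic derivatives and applications in set-valued vector optimization. *Pac. J. Optim.* **13** (2017) 137–153.

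[13] L.T. Tung, On second-order proto-differentiability of perturbation maps. *Set-Valued Var. Anal.* **26** (2018) 561–579.
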